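# Knapsacks with Setups over a Planning Horizon: a log log T Capacity Gap for Lot Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In capacitated lot sizing with setup times, each of the $T$ periods is a multiple-class knapsack with setups. Dantzig-Wolfe bounds are obtained by convexifying either these knapsacks or the single-product problems. We determine how much capacity such a bound can conceal. The data are non-negative and may all vary with time; there is no backlogging and no minimum batch size. For fixed $\varepsilon>0$, whenever the product decomposition is feasible, a randomized polynomial-time algorithm finds a plan that costs at most $1+\varepsilon$ times its bound and uses $O(\log\log T)$ times the capacity. Independent rounding gives $O(\log T/\log\log T)$. The order $\log\log T$ is best possible, even if products and knapsacks are convexified simultaneously. Moreover, no polynomial-time algorithm achieves a constant capacity factor unless P = NP, or a factor $o(\log\log T/(\log\log\log T)^2)$ unless NP has quasi-polynomial algorithms. The lower bounds use exponentially large numbers, encoded in binary.

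**Keywords:** Knapsack problem, setup, lot sizing, Dantzig-Wolfe decomposition, integrality gap.

The Capacitated Lot-sizing problem with Setup Times (CLST) has $n$ products and $T\ge 3$ periods. Period $t$ has capacity $W_t>0$. Making product $i$ in period $t$ requires a setup time $s_{it}$ and a setup cost $f_{it}$, plus a time $w_{it}$ and a cost $p_{it}$ per unit. Holding a unit from $t$ to $t+1$ costs $h_{it}$. A quantity $d_{i\tau}$ is due in period $\tau$, and the pairs $(i,\tau)$ with $d_{i\tau}>0$ are the *demands*. All data are non-negative rationals.

A unit made in $t$ for $\tau\ge t$ costs $c_{it\tau}=p_{it}+h_{it}+\dots+h_{i,\tau-1}$. Let $z_{it\tau}$ be the fraction of demand $(i,\tau)$ made in $t$, and let $x_{it}=\sum_{\tau\ge t}d_{i\tau}z_{it\tau}$ be the size of *lot* $(i,t)$. The model is

$$\min\quad \sum_{i,t}\Big(f_{it}y_{it}+\sum_{\tau\ge t}c_{it\tau}d_{i\tau}z_{it\tau}\Big)\tag{1}$$

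[CLST] s.t.

$$\sum_{t\le\tau}z_{it\tau}=1\qquad\text{for each demand }(i,\tau)\tag{2}$$

$$\sum_i(s_{it}y_{it}+w_{it}x_{it})\le W_t\qquad\text{for all }t\tag{3}$$

$$0\le z_{it\tau}\le y_{it},\qquad y_{it}\in\{0,1\}\qquad\text{for all }i,t,\tau.\tag{4}$$

A *plan* is a solution of (2) and (4). The *load* of a lot is the time it uses divided by $W_t$. The *load factor* of a plan is the largest total load of a period.

For fixed $t$, constraints (3-4) define a multiple-class knapsack with setups in the sense of Michel, Perrot and Vanderbeck [17], with continuous item variables. The classes are the products, and the item weights $d_{i\tau}w_{it}$ are multiples of a class weight. Lot sizing is the first application given in [17], which develops algorithms for these knapsacks because they are the subproblems of a decomposition. Our question is what the resulting bound says about the original problem.

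We consider three relaxations.

- **[LP]** takes $y_{it}\in[0,1]$ and adds the valid inequalities $s_{it}y_{it}+w_{it}x_{it}\le W_ty_{it}$.
- **[PER]** keeps (2) and replaces each knapsack (3-4) by its convex hull.
- **[PROD]** chooses, for each product, a probability distribution over the plans of that product alone that respect the capacities. It imposes (3) in expectation.

Both PER and PROD are at least as strong as LP.

Period decompositions were developed by Jans and Degraeve [11] and de Araujo et al. [7]. Relaxation PROD goes back to Manne [16], and Bitran and Matsuo [4] bound the error of his formulation. A basic solution mixes plans for at most $T$ products, which leads to load factor $T+1$. Independent randomized rounding [20] gives $O(\log T/\log\log T)$. To our knowledge, this is the best previous guarantee for the general model, and no unbounded lower bound was known.

Constant factors are known for special cases. With one demand per product, due at $T$, and no costs, CLST is the scheduling of splittable jobs with setups on unrelated machines, for which Correa et al. [6] obtain $(3+\sqrt5)/2$. With $s_{it}=W_t$, $w_{it}=0$ and uniform holding costs only, it is broadcast scheduling in reversed time, where twice the capacity suffices to reach the optimal cost [8]. Li [13] gives a constant approximation for a different model, with joint setup costs and no setup times.

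We prove three results for the general model.

- If PROD is feasible, a cost within $1+\varepsilon$ of its value can be reached with load factor $O(\log\log T)$, for fixed $\varepsilon$ (Theorem 1).
- Load factor $\Omega(\log\log T)$ may be necessary even when one point is feasible for both PER and PROD (Theorem 2).
- Unless NP has quasi-polynomial algorithms, no polynomial-time method improves on Theorem 1 by more than a factor of order $(\log\log\log T)^2$ (Theorem 3).

Several tools are borrowed. The slots are those of Shmoys and Tardos [23], and the cost thresholds follow Lin and Vitter [15]. Analysing a random phase by counting connected sets of failures is Beck's method [3]. Doubly logarithmic bounds are known for the online rounding of load balancing solutions [12, 14], and these inspired Section 1. Our gap instance unfolds over time the halving adversary of Azar, Naor and Rom [2]. Chuzhoy and Naor [5] obtained doubly logarithmic hardness for other problems by a recursive construction, and our intermediate colouring problem is a variant of those in [9, 22].

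## 1 The covering problem with period capacities

We begin with the case where production quantities play no role. A *batch* $b$ has a product, a period $t_b$, a load $\ell_b\in[0,1]$, and an interval of periods $I_b$ whose first element is $t_b$. It *covers* the *point* $(i,\tau)$ if its product is $i$ and $\tau\in I_b$.

Throughout, $m$ is an integer larger than a suitable absolute constant, and

$$J=\lceil\log_2m\rceil,\qquad g=\lfloor m/(12J)\rfloor .$$

To cut a set of batches of one period into *slots*, sort them by non-increasing load and form consecutive sets of $g$ batches. The last slot may be smaller.

**Observation 1** *If batches of total load $Q$ are cut into slots, any choice of at most one batch per slot has load at most $1+Q/g$. If the slots choose uniformly and independently, a given set of $A$ batches is missed entirely with probability at most $e^{-A/g}$.*

Indeed, the load of a batch outside the first slot is at most the average load of the preceding slot. A slot that holds $a$ of the $A$ batches misses them with probability at most $1-a/g$.

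**Proposition 1** *Consider at most $e^{m-2}$ batches, of total load at most $\Lambda m$ in each period, where $\Lambda\ge1$. Given points that are each covered by at least $m$ batches, one can select in expected polynomial time batches that cover all these points and have load $O(\Lambda\log m)$ in each period.*

The proof occupies the rest of this section.

### 1.1 Layers and heavy points

Order the batches of each product by non-increasing interval length. Say that $b'$ is *above* $b$ if they have the same product, $b'$ precedes $b$, and $I_{b'}\supseteq I_b$. In this order, place each batch in the first *layer* $j=1,2,\dots$ that has fewer than $2g$ batches above it. Thus a batch has at least $2g$ batches above it in each earlier layer, and fewer than $2g$ in its own.

A point is *heavy* if at least $6g$ batches of a single layer cover it. Otherwise it is *light*.

**Observation 2** *There are disjoint sets of $2g$ batches, called bundles, such that each heavy point is covered by all the batches of some bundle.*

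**Proof:** Fix a product and a layer. Consider only the batches of this layer, and the points that they cover at least $6g$ times. Put $\tau_0=0$ and let $\tau_1$ be the first point. At step $k$, the *candidates* are the batches that cover $\tau_k$ and have period greater than $\tau_{k-1}$. Bundle $B_k$ consists of the $2g$ candidates whose intervals end last. Then $\tau_{k+1}$ is the first point after $\tau_k$ that some batch of $B_k$ fails to cover.

The periods in $B_k$ lie in $(\tau_{k-1},\tau_k]$, so the bundles are disjoint. It remains to check that there are at least $2g$ candidates when $k\ge2$.

Let $b\in B_{k-1}$ end before $\tau_k$, and let $b'$ be a non-candidate that covers $\tau_k$. If $t_{b'}>\tau_{k-2}$, then $b'$ was a candidate at step $k-1$ and ends after $b$, so $b'\in B_{k-1}$. Otherwise $I_{b'}$ strictly contains $I_b$, so $b'$ is above $b$. Hence at most $4g$ of the batches covering $\tau_k$ are non-candidates. ∎

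Cut all batches of each period into slots. Any $k$ bundles meet at least $2k$ slots. By Hall's theorem we can select one batch per bundle, all in distinct slots. This covers the heavy points with load at most $1+\Lambda m/g$.

### 1.2 A backward sweep for the light points

A light point is covered by fewer than $12gJ\le m$ batches of layers $1,\dots,2J$. It is therefore covered by a batch of a later layer, and hence by one of layer $2J$.

Form new slots, separately for each period and each of the first $2J$ layers, and proceed in two phases.

1. Each slot of layers $1,\dots,J$ selects a batch uniformly and independently.
2. Scan the light points by non-increasing period. If a point is not covered by the batches selected in these two phases, consider the batches of layers $J+1,\dots,2J$ that cover it and whose slot is unused. Select one whose layer is smallest. If there is none, the sweep fails.

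The load is at most $2J+\Lambda m/g=O(\Lambda\log m)$. We show that the sweep fails with probability less than $1/2$, so that it can be repeated until it succeeds.

Define a digraph that does not depend on the random choices. For each batch $b$ of a layer $j\in[J+2,2J]$, fix $2g$ batches of layer $j-1$ above $b$, and draw arcs from $b$ to all members of their slots. Out-degrees are at most $2g^2$.

Call a batch of a layer greater than $J$ *exposed* if phase 1 selects no batch above it. By Observation 1, any $s$ given batches of distinct products are all exposed with probability at most $e^{-2Js}\le m^{-2s}$. Every batch selected in phase 2 is exposed, since it was selected for an uncovered point.

Suppose that the sweep fails at a point of period $\tau$. Call $b$ *live* if it was selected in phase 2 and $t_b\le\tau$. A live batch selected for a point of period $\tau'\ge\tau$ covers all of $[\tau,\tau']$, so no further batch of its product is selected before the failure. Thus live batches have distinct products.

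The failing point is covered by a batch of layer $2J$, whose slot must be in use. This gives a live batch $b_0$ in layer $2J$. Let $R_j$ be the set of live batches of layer $j$ that can be reached from $b_0$ through live batches.

Take $b\in R_j$ with $j\ge J+2$. Its $2g$ fixed batches cover the point for which $b$ was selected, and they have a smaller layer, so their slots were already in use. These slots have periods at most $t_b\le\tau$. The batches selected in them are therefore live and belong to $R_{j-1}$.

As $b$ ranges over $R_j$, the $2g|R_j|$ fixed batches are distinct, because the products are. They occupy at least $2|R_j|$ slots, so

$$|R_{j-1}|\ge2|R_j|.$$

At least $2^J-1\ge m-1$ live batches are therefore reached. The digraph then contains an out-tree on $s=m-1$ exposed batches of distinct products. In a digraph of out-degree at most $D$, there are at most $(eD)^s$ out-trees with $s$ vertices and a given root. Since $2g^2\le m^2/72$, the probability of failure is at most

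$$e^{m-2}\,(2eg^2m^{-2})^{m-1}\le(e^2/72)^{m-1}<1/2 .$$

This proves Proposition 1. ∎

## 2 The lot-sizing problem with setup times

Let $\varepsilon>0$ be smaller than a suitable absolute constant, and put

$$N=\max\{nT,\lceil\exp(\varepsilon^{-2})\rceil\},\qquad m=\lceil10\ln N\rceil .$$

Let $(y,z)$ satisfy the constraints of LP, except that the right-hand side of (3) may be $2W_t$. Let $Z>0$ be an upper bound on its cost. Lots with $y_{it}=0$ are discarded. For the others, put

$$u_{it}=x_{it}/y_{it},\qquad \ell_{it}=(s_{it}+w_{it}u_{it})/W_t .$$

Then $\ell_{it}\le1$ and $\sum_i\ell_{it}y_{it}\le2$.

The definitions below are made for each product, whose index we omit. We write $h(t,\tau)=h_t+\dots+h_{\tau-1}$, and $d(G)$ for the total quantity of a set $G$ of demands.

### 2.1 Classification of the demands

Give each demand the cost threshold

$$\theta_\tau=\frac1\varepsilon\Big(\sum_tc_{t\tau}z_{t\tau}+\frac Z{Nd_\tau}\Big).$$

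With the sum taken over all products, we have

$$Z/N\le\theta_\tau d_\tau\le NZ,\qquad\sum\theta_\tau d_\tau\le2Z/\varepsilon.\tag{5}$$

Demand $\tau'$ is *dominated* by an earlier demand $\tau$ if $d_\tau\ge N^3d_{\tau'}$ and $h(\tau,\tau')\le\theta_{\tau'}$. In that case (5) gives $\theta_\tau\le\theta_{\tau'}/N$. Following a chain of dominations, we assign to each dominated $\tau'$ an undominated *root* $\tau<\tau'$ with

$$d_\tau\ge N^3d_{\tau'},\qquad h(\tau,\tau')\le2\theta_{\tau'}.\tag{6}$$

The *reach* $r(t)$ of lot $t$ is the largest $r\in[t-1,T]$ such that each demand $\tau\in[t,r]$ satisfies

$$d_\tau\le u_t/N\qquad\text{and}\qquad c_{t\tau}d_\tau\le Z/N^2.\tag{7}$$

The lot can serve all these demands at negligible cost. Beyond its reach, we say that lot $t$ is *linked* to an undominated demand $\tau>r(t)$ if $c_{t\tau}\le\theta_\tau$ and $z_{t\tau}\ge\varepsilon/T$.

The *type* of demand $\tau$ is the triple

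$$\big(\lfloor\log_2d_\tau\rfloor,\ j,\ \lfloor h(1,\tau)/2^j\rfloor\big),\qquad\text{where }j=\lceil\log_2\theta_\tau\rceil .$$

**Observation 3** *The demands linked to one lot have $O(m^2)$ types.*

**Proof:** Let $\tau$ be linked to $t$. Then $\rho=r(t)+1\le\tau$ is a demand that violates (7). We have $h(\rho,\tau)\le c_{t\tau}\le\theta_\tau$. Since $\tau$ is undominated, $d_\tau\ge d_\rho/N^3$.

If $d_\rho>u_t/N$, then $d_\tau\le Tx_t/\varepsilon\le N^2u_t\le N^3d_\rho$. Otherwise $c_{t\rho}d_\rho>Z/N^2$, while $c_{t\rho}d_\tau\le c_{t\tau}d_\tau\le NZ$, and again $d_\tau\le N^3d_\rho$.

The first coordinate of the type thus takes $O(\log N)$ values. For each of them, the second takes $O(\log N)$ values by (5). For each $j$, the third takes at most two values, since $0\le h(1,\tau)-h(1,t)\le2^j$. ∎

### 2.2 A reserve plan

Suppose that each lot $t$ is given an initial segment $I_t$ of $[t,r(t)]$, possibly empty, such that every demand $\tau$ satisfies

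$$\sum_{t:\,\tau\in I_t}y_t\ge\varepsilon\qquad\text{or}\qquad\sum_{t:\,r(t)<\tau}z_{t\tau}\ge3\varepsilon.\tag{8}$$

An undominated demand is *minor* if the first inequality holds, and *major* otherwise. Lots with $c_{t\tau}>\theta_\tau$ supply at most a fraction $\varepsilon$ of $\tau$, and so do lots with $z_{t\tau}<\varepsilon/T$. Hence a major demand receives at least a fraction $\varepsilon$ from linked lots.

List the major demands of each type in time order, and cut the list into *packets* of $1,2,4,\dots$ demands. The last packet may be incomplete. The *source* $G^\circ$ of a packet $G$ is the preceding packet, and the first packet is its own source. For $\tau\in G^\circ$ and $\tau'\in G$,

$$\tau\le\tau',\qquad\theta_\tau\le2\theta_{\tau'},\qquad h(\tau,\tau')\le2\theta_{\tau'}.\tag{9}$$

The minor demands will also be partitioned into packets, each of which is its own source. So $d(G)\le4d(G^\circ)$ always holds, and a packet is the source of at most two packets.

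**Proposition 2** *Under (8), one can compute in expected polynomial time a partition of the minor demands into packets, each contained in some $I_t$, and a* reserve plan *for the undominated demands such that*

*(i) its load factor is $O(\varepsilon^{-1}\log m)$;*

*(ii) it supplies $\tau$ only from lots with $c_{t\tau}\le4\theta_\tau$;*

*(iii) each of its lots supplies $O(m^3)$ packets, and its total setup cost is $O(mZ/\varepsilon)$.*

**Proof:** For a major packet $G$, let $a_{tG}$ be the sum of $d_\tau z_{t\tau}/y_t$ over the demands $\tau\in G$ linked to $t$. Then

$$a_{tG}\le d(G),\qquad\sum_Ga_{tG}\le u_t,\qquad\sum_ta_{tG}y_t\ge\varepsilon d(G).$$

By Observation 3, each lot has $a_{tG}>0$ for $O(m^3)$ packets.

*Sampling.* Let $L=\lceil4m/\varepsilon\rceil$. Independently for each lot, create $\lfloor Ly_t\rfloor$ or $\lceil Ly_t\rceil$ batches, with mean $Ly_t$. They inherit the lot's period, load $\ell_t$, setup cost, interval $I_t$ and numbers $a_{tG}$. We require that

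- each minor demand be covered by at least $2m$ batches;
- each major packet satisfy $\sum_ba_{bG}\ge2m\,d(G)$;
- the batches of each period have total load at most $4L$;
- all batches together have setup cost at most $4LZ$.

The first three requirements comprise at most $2N$ conditions, each failing with probability at most $e^{-m/2}$ by Chernoff's bounds. The last fails with probability at most $1/4$ by Markov's inequality. We repeat the sampling until all hold.

*Minor demands.* There are at most $NL\le e^{m-2}$ batches. Apply Proposition 1, with $\Lambda=4L/m$, to those with a non-empty interval. Supply each minor demand from one selected batch that covers it. The demands of a product supplied in the same period form a packet. By (7) and (5), a batch produces at most $u_t$ for them, and (ii) holds.

*Major demands.* For each major packet $G$, sort the batches with $a_{bG}>0$ by non-increasing $a_{bG}$, and cut the list into blocks of $m$. Each value in a complete block is at least $1/m$ times the sum of the next block. Hence any selection that meets all complete blocks satisfies

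$$\sum_{b\text{ selected}}a_{bG}\ \ge\ \frac1m\Big(\sum_ba_{bG}-m\,d(G)\Big)\ \ge\ d(G).\tag{10}$$

Cut the batches of each period into slots, and let each slot select at random. A complete block is missed with probability $p\le e^{-m/g}\le m^{-12}$. It shares a slot with at most $D=O(mg\cdot m^3)=O(m^5)$ other blocks. Since $ep(D+1)\le1$, the constructive local lemma [18] finds in expected polynomial time a selection that misses no complete block. Its load is at most $1+4L/g$.

Supply the demands of $G$ from the selected batches, in proportion to $a_{bG^\circ}$. By (10), batch $b$ produces at most $4a_{bG^\circ}$ for $G$, and hence at most $8u_t$ for all major packets. Each batch used for $G$ is linked to a demand of $G^\circ$. By (9), it is early enough and satisfies (ii).

Altogether, a selected batch produces at most $9u_t$, and so contributes load at most $9\ell_t$. This proves (i). Statement (iii) follows from the count of positive $a_{tG}$ and the last sampling requirement. ∎

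If $I_t=[t,r(t)]$, then (8) follows from (2) and $z_{t\tau}\le y_t$. Supplying each dominated demand in the same proportions as its root at most doubles the lots, by (6). Taking $\varepsilon$ constant, we obtain the following.

**Proposition 3** *If LP is feasible, and in particular if PER is, a plan with load factor $O(\log\log(nT))$ can be found in expected polynomial time.*

### 2.3 Safety stocks

The reserve plan may be expensive, so we use it only to repair a cheaper random plan. For repairs to be rare, that plan must produce each minor packet in advance.

For a single-product plan, let $X_t=x_1+\dots+x_t$ and $D_t=d_1+\dots+d_t$. Its cost is $\sum_t\big(f_ty_t+p_tx_t+h_t(X_t-D_t)\big)$.

**Proposition 4** *Consider a finite distribution over the plans of one product, and let $0<\delta<1$. Let $\beta_t$ be the largest number with $\Pr[X_t\ge\beta_t]\ge1-\delta$. One can sample a plan that satisfies $X_t\ge\beta_t$ for all $t$ simultaneously, with expected cost and expected loads at most $1/(1-\delta)$ times the original ones. Its load in each period never exceeds the largest original load in that period.*

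**Proof:** Represent the distribution by a uniform $\omega\in[0,1]$. Let $\Omega_t$ be a set of measure $1-\delta$ on which $X_t$ takes its largest values. Draw $\omega_1$ uniformly from $\Omega_1$. For $t\ge2$, keep $\omega_t=\omega_{t-1}$ if it lies in $\Omega_t$, and otherwise draw $\omega_t$ uniformly from $\Omega_t\setminus\Omega_{t-1}$. Then $\omega_t$ is uniform on $\Omega_t$, and

$$X_{t-1}(\omega_t)\le X_{t-1}(\omega_{t-1}).$$

Put $\tilde X_0=0$ and $\tilde X_t=\min_{t'\ge t}X_{t'}(\omega_{t'})$. This sequence is non-decreasing and ends at $D_T$. As $\beta$ is non-decreasing, we have $D_t\le\beta_t\le\tilde X_t\le X_t(\omega_t)$. Moreover $\tilde X_1\le x_1(\omega_1)$, and for $t\ge2$,

$$\tilde X_t-\tilde X_{t-1}=\big(\tilde X_t-X_{t-1}(\omega_{t-1})\big)^+\le x_t(\omega_t).$$

Thus $\tilde X$ defines a plan whose setup, production and stock in period $t$ are at most those of plan $\omega_t$. The density of $\omega_t$ is at most $1/(1-\delta)$, which gives the claim. ∎

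From now on, $(y,z)$ is the mean of given distributions over single-product plans, each of which respects the capacities. The numbers $u_t,\theta_\tau,r(t)$ refer to this mean.

We first advance production in each plan. For a demand $\tau$, let $t^*$ be the earliest period set up by the plan with $t^*\le\tau\le r(t^*)$, or $\infty$ if there is none. If $t^*<\infty$, move to $t^*$ whatever part of the demand is made later.

By (7), the total cost increases by at most $Z/N$, and lot $t$ grows by at most $u_t$. Each lot now has load at most 2, and each period has expected load at most 4. Every plan that sets up $t$ now satisfies $X_t\ge D_{r(t)}$.

Apply Proposition 4 to the advanced plans with $\delta=4\varepsilon$, and define

$$I_t=\{\tau\in[t,r(t)]:\ D_\tau\le\beta_t\}.\tag{11}$$

**Observation 4** *The intervals (11) satisfy (8).*

**Proof:** Suppose that the second inequality of (8) fails for $\tau$. When $t^*=\infty$, the original plan supplies all of $\tau$ from lots with $r(t)<\tau$. Hence $\Pr[t^*<\infty]>1-3\varepsilon$.

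Let $t_0$ be the first period with $\Pr[t^*\le t_0]\ge1-4\varepsilon$. Then $\Pr[t_0\le t^*<\infty]\ge\varepsilon$, and $\beta_t\ge D_\tau$ for all $t\ge t_0$. Each possible finite value $t\ge t_0$ of $t^*$ therefore has $\tau\in I_t$. Since $\Pr[t^*=t]\le y_t$, the first inequality holds. ∎

### 2.4 The rounding procedure

Compute the packets and the reserve plan for the intervals (11), and then apply Table 1.

**Table 1: Rounding procedure for CLST**

| Step | Action |
|---|---|
| A | Independently for each product, sample a plan by Proposition 4. Assign production to demands first-in first-out. |
| B | Simultaneously delete each lot for which the lots of the *other* products in its period have total load above $K=14+10\ln m$. Let $\lambda_\tau$ be the quantity lost by demand $\tau$, and $\lambda(G)$ that lost by packet $G$. |
| C | For each packet $G$ with $\lambda(G^\circ)\le d(G^\circ)/2$, supply the lost quantities of $G$ by enlarging the surviving lots, in proportion to what they supplied to $G^\circ$ in Step A. |
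| D | For each other packet, supply its lost quantities from the reserve plan, in the same proportions as in that plan. Set up the lots needed. |
| E | Supply the lost quantity of each dominated demand in the same proportions as its root is now supplied. |

Step C is valid for the following reason. If lot $t$ supplies $\tau\in G^\circ$ in Step A, and $\tau'\in G$, then

$$t\le\tau'\qquad\text{and}\qquad c_{t\tau'}\le c_{t\tau}+2\theta_{\tau'}.\tag{12}$$

For major packets, this follows from (9). A minor packet lies in some $I_{t_1}$, so by (11) it is supplied entirely from periods $t\le t_1$. Then $t\le\tau'$ and $c_{t\tau'}\le c_{t\tau}+h(t_1,\tau')$, and the last term is at most $\theta_{\tau'}$ by (7) and (5).

*Load.* After Step B, each period has load at most $K+2$. In Step C, packet $G$ adds at most

$$\frac{2\lambda(G)}{d(G^\circ)}\le\frac{8\lambda(G)}{d(G)}\le8\tag{13}$$

times the surviving supply of $G^\circ$. Lots therefore grow by a factor of at most 17. Step D uses part of the reserve plan, and Step E multiplies lots by at most $1+N^{-2}$. The load factor is always $O(\varepsilon^{-1}\log m)$.

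*Cost.* Step A has expected cost at most $(Z+Z/N)/(1-4\varepsilon)$, and expected load at most 8 per period. Condition on the sampled plan of one product. The load $Q$ of the other products in a period is a sum of independent terms in $[0,2]$, so $\mathbb E\,e^{Q/2}\le e^{4(e-1)}\le e^7$. Each lot is thus deleted with conditional probability at most $\eta=m^{-5}$. Under this conditioning,

$$\mathbb E\,\lambda_\tau\le\eta d_\tau,\qquad\Pr[\lambda(G)>d(G)/2]\le2\eta .$$

The expected cost of the repairs has four parts.

- The terms $c_{t\tau}$ in (12) contribute at most $16\eta$ times the expected cost of Step A, by (13).
- The remaining terms in (12), the unit costs in Step D, and the extra holding costs in Step E total at most $4\sum\theta_\tau\lambda_\tau$. By (5), this has expectation at most $8\eta Z/\varepsilon$.
- Each reserve lot is set up with probability $O(\eta m^3)$. These setups cost $O(\eta m^4Z/\varepsilon)=O(Z/(\varepsilon m))$.
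- The rest of Step E multiplies the cost by at most $1+N^{-2}$.

As $m\ge\varepsilon^{-2}$, the expected total is $(1+O(\varepsilon))Z$. By Markov's inequality, an expected $O(1/\varepsilon)$ repetitions give a plan that costs at most $1+\varepsilon$ times this bound.

**Theorem 1** *Fix $\varepsilon\in(0,1/2]$. For every instance of CLST for which PROD is feasible, with value $Z^*$, one can compute in expected polynomial time a plan with cost at most $(1+\varepsilon)Z^*$ and load factor*

$$O\big(\varepsilon^{-1}\log(\varepsilon^{-1}\log T)\big).$$

**Proof:** It remains to obtain the distributions and to remove the dependence on $n$.

For non-negative resource prices, the subproblem of a product is single-item capacitated lot sizing with non-negative costs, which has a fully polynomial approximation scheme [10]. Given $\sigma$-approximate subproblem solvers, min-max resource sharing [19] returns in polynomial time convex combinations of their outputs whose largest resource use is within $\sigma(1+\varepsilon)$ of the minimum.

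Take as resources the $T$ loads and the cost divided by a trial budget, and search over budgets that are powers of $1+\varepsilon$. If $Z^*>0$, this yields distributions of polynomial support, with expected loads at most 2 and expected cost $(1+O(\varepsilon))Z^*$.

Minimize the cost over mixtures of the generated plans, subject to loads at most 2. As in [16], a basic optimal solution mixes plans for at most $T$ products. Fix the plans of the other products, which add at most 2 to the load factor. Apply Table 1 to the mixed products, taking for $Z$ their expected cost plus $\varepsilon$ times the budget. Now $n\le T$, so $\log m=O(\log(\varepsilon^{-1}\log T))$. Rescaling $\varepsilon$ gives the result.

If $Z^*=0$, use a budget $2^{-P}$, where $P$ is a sufficiently large polynomial in the input length. Then re-optimize the quantities by linear programming, with the setups fixed and the load factor rounded up to an integer. The value of this program has a bit length polynomial in the input and is $O(2^{-P})$, so it is zero. ∎

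## 3 Lower bounds

### 3.1 Instances defined by a forest

Consider a rooted forest in which each node carries a non-empty list of *groups*, which are sets of products. Create one period per group, numbering the periods along a preorder traversal. Number the leaves $l=1,2,\dots$ in the same order, and let $l(t)$ be the last leaf in the subtree of the node of period $t$.

Product $i$ is *required* at leaf $l$ if every node on the path from the root to $l$ has a group containing $i$. A *selection* is a set of pairs $(i,t)$ with $i$ in the group of $t$. Its *width* is the largest number of pairs in a period. It is *complete* if each product required at a leaf is selected in some period on the path to that leaf.

In this section, $N=nT$ and $M=4^N$. A product required at leaf $l$ has demand $M^l$ in the last period of that leaf. Put $\gamma_{it}=M^{-l(t)}$ if $i$ belongs to the group of $t$, and $\gamma_{it}=1$ otherwise. We use two versions, both of encoding length polynomial in $N$.

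- **Version A:** there are no costs, $s_{it}=1$, $W_t=2$ and $w_{it}=\gamma_{it}/2$.
- **Version B:** $s_{it}=W_t=1$, $w_{it}=0$, and the only costs are $p_{it}=\gamma_{it}$.

**Observation 5** *A complete selection of width $\kappa$ gives, in either version, a plan of load factor at most $\kappa$ and cost at most $N$. Conversely, a plan of load factor $\kappa\le N$ and cost less than $M$ gives a complete selection of width at most $2\kappa$.*

**Proof:** Supply each demand from a selected period on its path. Lot $(i,t)$ then has size at most $2M^{l(t)}$, so its load is at most 1 in both versions. In version B, each demand costs at most 1.

Conversely, select the setups $(i,t)$ of the plan with $i$ in the group of $t$. There are at most $2\kappa$ per period. Suppose that $i$ is required at $l$ but is not selected on its path. Every period supplying this demand then has $i$ outside its group, or has $l(t)<l$. In both cases $\gamma_{it}\ge M^{1-l}$, and so $\sum_t\gamma_{it}x_{it}\ge M$. In version B, this contradicts the cost bound. In version A, the sum is at most $4\kappa T\le4N^2<M$, again a contradiction. ∎

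### 3.2 The gap of the decompositions

**Theorem 2** *For each integer $k\ge1$, there is an instance without costs, with $n\le T\le2^{2^{O(k)}}$, in which one point is feasible for both PER and PROD, but every plan has load factor greater than $k/2$.*

**Proof:** Take $n=k4^k$ and a tree with $2k$ levels. Each node has a population of products, which is partitioned into groups of size $2k$. The root has all $n$ products. A node that is not on the last level has one child for each half-size subset of its population. The leaves thus have populations of size $2k$. Each level has at most $2^{n+n/2+\dots}\le4^n$ nodes, which bounds $T$. We use version A.

Set $y_{it}=1/(2k)$ when $i$ is in the group of $t$, and $z_{it\tau}=1/(2k)$ for its demands in the subtree of that node. All other variables are zero. For each product, this point is the average of $2k$ plans, each of which uses one level of the tree. For each period, it is the average of $2k$ knapsack solutions, each of which makes one product of the group. All lots involved have load at most 1, so the point is feasible for PROD and PER.

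A selection of width at most $k$ leaves at least half of the population unselected at each node. Starting at the root, always move to a child whose population is unselected. At the leaf, some required product has not been selected anywhere on the path. So no complete selection has width at most $k$, and Observation 5 concludes the proof. ∎

The order of the load factors in Theorem 1, for fixed $\varepsilon$, and in Proposition 3 is therefore best possible.

### 3.3 Hardness of approximation

We use the following consequence of [1, 21], also stated in [22, Theorem 2.7]. A 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log k)}$ into a biregular bipartite graph on $U\cup U'$, with label sets $\Sigma,\Sigma'$ of size $k^{O(1)}$ and a map $\pi_{uu'}:\Sigma\to\Sigma'$ on each edge. A labelling satisfies an edge if this map sends the label of $u$ to that of $u'$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, none satisfies a fraction $k^{-4}$ of them.

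**Proposition 5** *For $k\ge2$, a formula of size $\nu$ can be transformed in time $\nu^{k^{O(1)}}$ into a set $V$ and non-empty families $H_1,\dots,H_k$ of $k$-tuples from $V$ with the following properties, where $\kappa_0=O(\log k)$.*

*(i) If the formula is satisfiable, $V$ has a $k$-colouring in which, for each $j$, each tuple of $H_j$ has at most $\kappa_0$ entries of colour $j$.*

*(ii) Otherwise, in every $k$-colouring, some tuple of some $H_j$ has all its entries of colour $j$.*

**Proof:** Let $\kappa_0$ be the least positive integer with $3^{\kappa_0}/\kappa_0!<1/|\Sigma|$. Let $V$ consist of the pairs $(u',\varphi)$ with $u'\in U'$ and $\varphi:\Sigma'\to\{1,\dots,k\}$. A tuple $((u'_1,\varphi_1),\dots,(u'_k,\varphi_k))$, repetitions allowed, belongs to $H_j$ if the $u'_b$ have a common neighbour $u$ such that

$$|\{b:\ \varphi_b(\pi_{uu'_b}(a))=j\}|\le\kappa_0\qquad\text{for all }a\in\Sigma.\tag{14}$$

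Functions that avoid the value $j$ show that $H_j$ is non-empty. For (i), colour $(u',\varphi)$ by the value of $\varphi$ at the label of $u'$.

For (ii), fix a colouring. Let $j(u')$ be a most frequent colour among the pairs $(u',\varphi)$, and let $F_{u'}$ be the set of functions $\varphi$ that receive it. Let $A_{u'}$ be the set of labels at which more than a fraction $2/k$ of the functions in $F_{u'}$ take the value $j(u')$.

We first bound $\alpha=|A_{u'}|$. For a uniform $\varphi$, the number of labels in $A_{u'}$ with value $j(u')$ has mean $\alpha/k$ and variance at most $\alpha/k$. On the event $F_{u'}$, of probability at least $1/k$, its mean is at least $2\alpha/k$. Hence $(\alpha/k)^2\le k\cdot\alpha/k$, that is, $\alpha\le k^2$.

There is a vertex $u\in U$ such that, for every $a\in\Sigma$, at most a fraction $k^{-2}$ of its neighbours have $\pi_{uu'}(a)\in A_{u'}$. Otherwise, we could give each $u$ a violating label and each $u'$ a random label from $A_{u'}$, if non-empty. This would satisfy more than a fraction $k^{-4}$ of the edges in expectation.

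Choose $j$ such that at least a fraction $1/k$ of the neighbours of $u$ have $j(u')=j$. Draw such a neighbour uniformly, and then draw $\varphi$ uniformly from $F_{u'}$. For each $a$,

$$\Pr[\varphi(\pi_{uu'}(a))=j]\le k\cdot k^{-2}+2/k=3/k .$$

With $k$ independent draws, (14) fails with probability at most $|\Sigma|\,3^{\kappa_0}/\kappa_0!<1$. Some outcome is therefore a tuple of $H_j$, and all its entries have colour $j$. ∎

In Theorem 2, the children of a node list all subsets of survivors. That is too many for a reduction, so we replace the subsets by a family of hash functions.

**Proposition 6** *From $V,H_1,\dots,H_k$ one can build, in time $\nu^{k^{O(k)}}$, a forest that has a complete selection of width at most $\kappa_0$ in case (i), and none of width less than $k$ in case (ii).*

**Proof:** Let $S$ be the least power of two that is at least $16$, $k$, $|V|$ and every $|H_j|$. Put

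$$\rho_0=1,\qquad\rho_j=\rho_{j-1}^{2k}/S^7,\qquad q=1/\rho_k,\qquad g_j=\rho_{j-1}^k\,q/S^5 .$$

Then $q=S^{k^{O(k)}}$ is a power of two, and each $g_j$ is a positive integer. The products are the elements of $V\times\mathbb F_q$.

A *position* of level $j$ is a triple $(E,a,b)$ with $E\in H_j$, $1\le a\le g_j$ and $1\le b\le k$. There are at most $S^2g_j\le q$ positions, and we identify them with distinct elements of $\mathbb F_q$.

The forest has $k$ levels. The roots, and the children of each node, are indexed by the polynomials $\psi$ of degree less than $2k$ over $\mathbb F_q$. A node of level $j$ with index $\psi$ has, for each $E=(v_1,\dots,v_k)\in H_j$ and each $a\le g_j$, the group

$$\{(v_b,\psi(E,a,b)):\ b=1,\dots,k\}.$$

The total size is $q^{O(k^2)}$, as required.

In case (i), select product $(v,\xi)$ wherever it occurs on the level given by the colour of $v$. This selection is complete and has width at most $\kappa_0$.

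In case (ii), consider a selection of width less than $k$. A product *survives* a path from a root if, at each node of the path, it occurs in some group and is selected in none. We construct a path and sets $V=V_0\supseteq V_1\supseteq\dots\supseteq V_k$ such that

- each $v\in V_j$ has at least $\rho_jq$ products $(v,\xi)$ that survive the first $j$ nodes;
- no tuple of $H_j$ lies entirely in $V_{j-1}\setminus V_j$.

Suppose that $j-1$ nodes have been chosen, and draw the next index $\psi$ uniformly. Its values at any $2k$ positions are independent and uniform. Put

$$\mu=\rho_{j-1}^kg_j=S^2\rho_jq\ge S^2 .$$

Let $E\in H_j$ lie in $V_{j-1}$. Each of its $g_j$ groups consists of survivors with probability at least $\rho_{j-1}^k$, and these events are pairwise independent. By Chebyshev's inequality, fewer than $\mu/2$ of them occur with probability at most $4/\mu$.

The expected number of positions that share their value with another position is at most $(S^2g_j)^2/q=\mu/S$. This number exceeds $\mu/4$ with probability at most $4/S$.

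Since $4S/\mu+4/S<1$, some $\psi$ avoids all these events. For this $\psi$, each tuple $E$ in $V_{j-1}$ has at least $\mu/4$ groups made of $k$ distinct survivors that occur in no other group of the node. Each such group contains an unselected product. Some entry of $E$ therefore retains at least $\mu/(4k)\ge\rho_jq$ survivors. Let $V_j$ be the set of elements of $V_{j-1}$ with at least $\rho_jq$ survivors. Both properties then hold.

If $V_k$ were empty, the sets $V_{j-1}\setminus V_j$ would form a colouring that contradicts (ii). So some product survives to the leaf, and the selection is not complete. ∎

**Theorem 3** *Suppose that a polynomial-time algorithm returns, for every feasible instance of CLST, a plan with load factor at most $\kappa(T)$ and cost at most $2^{nT}$ times the optimum.*

*(i) If $\kappa$ is constant, then P = NP.*

*(ii) If $\kappa(T)=o\big(\log\log T/(\log\log\log T)^2\big)$, then NP has quasi-polynomial-time algorithms.*

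*Both statements hold already for unit setup times and constant capacity, either without costs, or with zero processing times and only production costs. For a randomized algorithm, the same conclusions hold with bounded-error algorithms for NP.*

**Proof:** Build version A or B from the forest of Proposition 6, and multiply the capacities by $\kappa_0$. By Observation 5, a satisfiable formula gives a feasible instance with optimum at most $N$. For an unsatisfiable formula, every plan of cost at most $2^NN<M$ has load factor at least $k/(2\kappa_0)=\Omega(k/\log k)$. Checking the output of the algorithm thus decides 3SAT whenever $\kappa(T)<k/(2\kappa_0)$.

For (i), take $k$ to be a large constant, so that the reduction is polynomial. For (ii), take $k=\lceil\log\log\nu/\log\log\log\nu\rceil$. Then $k^{O(k)}=(\log\nu)^{O(1)}$, so the reduction is quasi-polynomial and $\log\log T=O(\log\log\nu)$. It follows that $\kappa(T)=o(k/\log k)$. ∎

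## 4 Conclusion

When knapsacks with setups are linked by inventory, convexification can underestimate the required capacity by a factor of order $\log\log T$. For the product decomposition, alone or combined with the period decomposition, this is the worst case. The same order of capacity suffices to reach the value of the product decomposition within $1+\varepsilon$, for fixed $\varepsilon$. Under the stated complexity assumptions, no other polynomial-time method can do much better.

A factor $(\log\log\log T)^2$ remains between the algorithm and the hardness result. The lower bounds rely on demands that grow geometrically, and they do not settle the case of polynomially bounded data. The minimum batch sizes allowed in [17] are not covered. The constants have not been optimized, and the procedure has not been tested numerically.
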